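\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Afill}{$A_{\mathrm{fill}}$GCN}
\newcommand{\Asamp}{$A_{\mathrm{samp}}$GCN}

\title{Optimal Misclassification Rates and Privacy-Utility Trade-offs in Graph Convolutional Networks via Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
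\maketitle

\begin{abstract}
We determine how large a classification margin is needed to release the labels of a one-layer Graph Convolutional Network (GCN) under $(\epsilon,\delta)$-edge differential privacy (DP). In units of the influence of one edge, the worst-case margin needed for misclassification rate $\eta$ is $\epsilon^{-1}\ln\frac{1}{\eta+\delta/(e^\epsilon-1)}$, up to an additive $O(1+1/\epsilon)$, whatever the size of the graph. Under pure DP with $\epsilon\le1$, the minimax rate at margin $k$ is therefore $\Theta(e^{-\epsilon k})$, the square of the rate of the Laplace mechanism. We also find the margin needed for exact recovery of all $n$ labels with failure probability at most $n^{-1/2}$. Both thresholds are, to leading order, at most half of those of Laplace perturbation and Propose-Test-Release, and they replace the $\Omega(\sqrt n\ln n)$ requirement of the subsampling analysis of Zhang, Ma, Zhang and Wang. For subsampling itself, we improve their misclassification bound to less than its square, with the best possible leading constant.
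\end{abstract}

\section{Introduction}

Graph Convolutional Networks (GCNs) label the nodes of a graph by filtering node features along its edges~\cite{kipf}. Their predictions depend on the edges and can reveal them, which is a concern when the edges are social ties or transactions. Differential privacy (DP)~\cite{dmns,dworkroth} limits this leakage. A node whose score is far from the decision threshold ought to be cheap to label privately, so the natural question is how much accuracy a given margin buys.

Two kinds of mechanism are in use. The first adds noise to the aggregated messages or to the scores~\cite{dmns,gap}. The second tests whether the label vector is stable and, if so, publishes it unchanged. This is Propose-Test-Release (PTR)~\cite{dworklei,thakurta}; see~\cite{koskela} for its use on graphs and~\cite{gucai} for a recent version. Zhang, Ma, Zhang and Wang~\cite{zhang} applied PTR with edge subsampling to one-layer GCNs. They bounded the misclassification rate of a subsampled network and deduced a range of sampling probabilities in which their mechanism, \Asamp, is private and accurate.

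Optimal mechanisms are known for a \emph{single} binary label~\cite{doliveira}, and for multi-valued outputs whose law at the decision boundary is prescribed and homogeneous~\cite{rainbow}. A GCN has $n$ labels, and each edge affects two of them. Treating the labels separately therefore halves the privacy budget. Designing a mechanism only for large-margin graphs and then applying the general extension theorem of~\cite{borgs} also halves it. We show that this loss can be avoided: up to an additive term, all $n$ labels need the same margin as one.

This paper has three contributions:
\begin{enumerate}
\item \textbf{A sharp misclassification rate under subsampling.} We replace the bound of~\cite[Theorem~3]{zhang} by the square of a smaller quantity, and show that the leading constant cannot be lowered (Theorem~\ref{thm:sub});
\item \textbf{A mechanism with the optimal trade-off.} Our main result is a mechanism whose margin requirement is logarithmic in the target error (Theorem~\ref{thm:main}). It improves on~\cite[Theorem~5]{zhang}, on Laplace perturbation and on PTR;
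\item \textbf{Matching lower bounds.} No private mechanism lowers this requirement by more than $O(1+1/\epsilon)$ (Theorem~\ref{thm:lower}). For exact recovery under pure DP, every mechanism that sees only the aggregated messages loses a factor of order $\sqrt n$ in failure probability (Theorem~\ref{thm:pure}).
\end{enumerate}

\section{Preliminaries and problem setup}

\subsection{Graph Convolutional Networks}

Let $G$ be a simple graph on $[n]$ with adjacency matrix $\mathbf A$ and combinatorial Laplacian $\bL$. As in~\cite{zhang}, the network computes $f(G)=\sigma((h_0\mathbf I+h_1\bL)\bx)$, that is,
\begin{equation}\label{eq:gcn}
f_i(G)=\sigma\Big(h_0x_i+h_1\sum_{j\ne i}A_{ij}(x_i-x_j)\Big).
\end{equation}
Here $\sigma:\R\to\R$ is $C_\sigma$-Lipschitz and $\|\bx\|_2=1$. The features and the parameters are public, and the edges are private. We also use~\eqref{eq:gcn} for weighted graphs, with $A_{ij}=A_{ji}\in[0,1]$. The weight $A_{ij}$ affects only $f_i$ and $f_j$, and each of them is $\Delta$-Lipschitz in it, where
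\[
\Delta:=C_\sigma|h_1|\max_{i,j}|x_i-x_j|\le\sqrt2\,C_\sigma|h_1|.
\]
We assume $\Delta>0$, since otherwise the network ignores the graph.

\subsection{Differential privacy}

\begin{definition}[Edge Differential Privacy~\cite{dworkroth}]
Let $\epsilon>0$ and $\delta\ge0$. A mechanism with output law $P_G$ on input $G$ is $(\epsilon,\delta)$-edge DP if $P_G(\Phi)\le e^\epsilon P_{G'}(\Phi)+\delta$ for all events $\Phi$ and all graphs $G,G'$ that differ in one edge.
\end{definition}

Throughout, $\theta:=\delta/(e^\epsilon-1)$. The defining inequality is equivalent to
\begin{equation}\label{eq:dp}
P_G(\Phi)+\theta\le e^\epsilon\big(P_{G'}(\Phi)+\theta\big).
\end{equation}

\subsection{Node classification}

Given a threshold $\tau$, the network assigns the label $y_i(G)=+1$ if $f_i(G)>\tau$ and $y_i(G)=-1$ otherwise. A mechanism returns $\hat\by\in\{\pm1\}^n$ or the failure symbol $\perp$. Its misclassification rate is $R(\by,\hat\by)=\Ham(\by,\hat\by)/n$, where $\by=\by(G)$ and $\Ham$ is the Hamming distance. We count $\perp$ as an error at every node.

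\begin{definition}[Margin and Recovery]
The minimum margin of $G$ is $\gamma_{\min}=\min_i|f_i(G)-\tau|$, and its normalized margin is $k(G)=\gamma_{\min}/\Delta$. A mechanism achieves \emph{$\eta$-partial recovery} on $G$ if $\E R(\by,\hat\by)\le\eta$, and \emph{$\eta$-exact recovery} on $G$ if $\Pr[\hat\by\ne\by]\le\eta$.
\end{definition}

Privacy is required on all graphs, and accuracy on those with a large enough margin. In all statements about private mechanisms we take $\eta\ge0$ with $0<\eta+\theta<1/2$, and we set
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac12\ln\frac{1}{(\eta+\theta)(\nu+\theta)},\qquad
\nu:=\begin{cases}\eta&\text{for partial recovery,}\\ \eta/n&\text{for exact recovery.}\end{cases}
\end{equation}
We write $a_+=\max\{a,0\}$.

\section{Water-filling Mechanism}\label{sec:mech}

The mechanism scores each label vector by a proxy for the number of edits needed to produce it with a large margin. It converts the scores into weights of total mass at most $1/2$, and then distributes the missing mass. Dividing the weights by their sum could double the privacy loss. We instead raise some weights to a common multiple of a reference distribution and leave the others unchanged.

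\smallskip\noindent\textbf{Parameters.} There are three cases:
\begin{center}
\begin{tabular}{llccc}
\toprule
Case & Condition & $\ell$ & $\mu$ & $\beta$\\
\midrule
I & $\theta\ge\nu$ & $\Lambda+2$ & $\theta/4$ & $0$\\
II & $\theta<\nu$, partial recovery & $\Lambda+2$ & $0$ & $e^{-\ell}$\\
III & $\theta<\nu$, exact recovery & $\max\{\Lambda+2,\ln n\}$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In each case let $r=\ln\frac{5}{\eta+\theta}$ and $K=\ell+3+2\epsilon$. Since $\Lambda\ge\ln\frac1{\eta+\theta}$, we have $r\le\ell\le K-3$.

\smallskip\noindent\textbf{Distance scores.} Let $s_i=\epsilon(f_i(G)-\tau)/\Delta$. For $T\subseteq[n]$ with $|T|\le2$, let $s_i^T$ be the value of $s_i$ when the weights $A_{ij}$, $j\in T\setminus\{i\}$, are replaced by $1/2$. Then
\begin{equation}\label{eq:freeze}
|s_i^T-s_i|\le\epsilon .
\end{equation}
Let $u_i^T$ be $s_i^T$ clipped to $[-K,K]$. For $\bv\in\{\pm1\}^n$ define
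\begin{equation}\label{eq:score}
d_\bv=\max_{|T|\le2}\Big\{\sum_{i\in T}(K-v_iu_i^T)+\frac12\sum_{i\notin T}(K-v_iu_i^T)\Big\}.
\end{equation}
All summands are nonnegative. A node of $T$ can be given full weight because its edges are hidden from all other nodes.

\smallskip\noindent\textbf{Weights.} Let $Q_\bv(\bz)=\beta^{\Ham(\bv,\bz)}/(1+\beta)^n$ be randomized response around $\bv$. For $\beta=0$ this is the point mass at $\bv$. Put
\begin{equation}\label{eq:weights}
\phi_\bv=\min\{1,e^{r-d_\bv}\},\qquad
\psi_\bv=\big((1+\mu)\phi_\bv-\mu\big)_+,\qquad
w(\bz)=\frac25\max_\bv\psi_\bv Q_\bv(\bz).
\end{equation}
The probability of $\perp$ is governed by the continuous function
\begin{equation}\label{eq:F}
F(d)=\begin{cases}
\frac45\big((1+2\mu)e^{d-r}-\mu\big)_+,&0\le d\le r-\ln2,\\[2pt]
\frac45-\frac15e^{r-d},&r-\ln2\le d\le r.
\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{\Afill}\label{alg}
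\begin{algorithmic}[1]
\State \textbf{Input:} Graph $G$, the network, budget $(\epsilon,\delta)$, target $\eta$, type of recovery.
\State \textbf{Output:} A label vector or $\perp$.
\State Let $\by\gets\by(G)$, define $d_\bv$ and $w$ by \eqref{eq:score}--\eqref{eq:weights}, and let $Z\gets\sum_\bz w(\bz)$
\If{$d_\by<r$ and $Z<1-F(d_\by)$}\label{line:test}
\State Let $\lambda$ solve $\sum_\bz\max\{w(\bz),\lambda Q_\by(\bz)\}=1-F(d_\by)$
\Else
\State $\lambda\gets0$
\EndIf
\State $P(\bz)\gets\max\{w(\bz),\lambda Q_\by(\bz)\}$ and $P(\perp)\gets1-\sum_\bz P(\bz)$
\State \textbf{return} a sample from $P$
\end{algorithmic}
\end{algorithm}

The equation for $\lambda$ has exactly one solution: its left side is continuous, unbounded, equal to $Z$ at $\lambda=0$, and strictly increasing once it exceeds $Z$. Lemma~\ref{lem:mass} gives $Z\le1/2$, so $P$ is a probability distribution.

Several ingredients are borrowed. Weights that decay with an edit distance come from the exponential and inverse sensitivity mechanisms~\cite{mcsherry,asi}. The maximum in~\eqref{eq:weights} is a Lipschitz envelope of the kind used in~\cite{borgs}. The output $\perp$ is from PTR, and the shift by $\mu$ is that of truncated Laplace noise~\cite{geng}. What we add are the scores~\eqref{eq:score} and a completion of the weights that costs no extra $\epsilon$.

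\section{Theoretical Results}

We begin with a single subsampled graph (Theorem~\ref{thm:sub}). We then state the trade-off attained by \Afill{} (Theorem~\ref{thm:main}) and the lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:pure}).

\begin{theorem}[Sharp Misclassification Rate under Subsampling]\label{thm:sub}
Let $\gamma_{\min}>0$, and let $\widehat G$ keep each edge of $G$ independently with probability $p_s$. For every $\eta\in(0,1)$, with probability at least $1-\eta$ we have $R(\by(G),\by(\widehat G))\le b^2$, where
\[
b:=\frac{C_\sigma|h_1|}{\sqrt n\,\gamma_{\min}}\Big\{(1-p_s)\|\bL\bx\|_2+\sqrt{4p_s(1-p_s)\,\bx^\top\bL\bx\,\ln(2/\eta)}+\tfrac43\ln(2/\eta)\Big\}.
\]
For any fixed $p_s,\eta\in(0,1)$ and $c<1$, the statement is false with $cb^2$ in place of $b^2$.
\end{theorem}

\begin{remark}
The bound of~\cite[Theorem~3]{zhang} is $R\le b'$. Here $b'\ge b$ is obtained from $b$ by replacing both $\|\bL\bx\|_2$ and $\bx^\top\bL\bx$ by $\|\bL\|_2$, and $\ln(2/\eta)$ by $\ln(2n/\eta)$. Theorem~\ref{thm:sub} is thus stronger whenever that bound is below $1$. Its proof applies a vector Bernstein inequality to a Laplacian perturbation, as~\cite{koskela} does for randomized response. Mean-square stability of GCN outputs under edge sampling is studied in~\cite{gao}.
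\end{remark}

\begin{remark}\label{rem:window}
The feasible range in~\cite[Theorem~5]{zhang} comes from requiring $b'<1/n$ at $\eta=1/4$. This forces
\begin{equation}\label{eq:old}
\gamma_{\min}>\sqrt n\,C_\sigma|h_1|\big\{(1-p_s)\|\bL\|_2+\tfrac43\ln(8n)\big\}.
\end{equation}
Deleting every edge moves each score by at most $C_\sigma|h_1|\|\bL\|_2$. So if $p_s\le1-n^{-1/2}$, condition~\eqref{eq:old} implies that $G$ has the same labels as the edgeless graph. A better analysis would not make \Asamp{} optimal: Section~\ref{sec:sub} gives graphs with $k(G)=\Omega(n)$ on which it fails. This is why we change the mechanism.
\end{remark}

\begin{theorem}[Privacy-Utility Trade-off]\label{thm:main}
For every network~\eqref{eq:gcn}, \Afill{} has the following properties.
\begin{itemize}
\item \textbf{Privacy:} It is $(\epsilon,\delta)$-edge DP.
\item \textbf{Partial recovery:} With $\nu=\eta$, each node is misclassified with probability at most $\eta$ on every graph with
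\begin{equation}\label{eq:upper}
k(G)\ge\frac{\Lambda+5}{\epsilon}+3 .
\end{equation}
\item \textbf{Exact recovery:} With $\nu=\eta/n$ and $\eta\le\max\{n^{-1/2},n\theta\}$, it achieves $\eta$-exact recovery on every graph satisfying~\eqref{eq:upper}. For larger $\eta$, the same holds with $\max\{\Lambda,\ln n\}$ in place of $\Lambda$ in~\eqref{eq:upper}.
\item \textbf{Running time:} If real arithmetic, evaluations of $\sigma$ and biased coin flips have unit cost, the output can be sampled in time $O(n^4)$ in Case~I, and in expected time polynomial in $n$ and $1/\eta$ in Case~II.
\end{itemize}
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For all integers $k\ge1$ and $n\ge4k$ there is a network~\eqref{eq:gcn} with ReLU activation for which the following holds. If an $(\epsilon,\delta)$-edge DP mechanism achieves $\eta$-partial (respectively, $\eta$-exact) recovery on every graph with $k(G)\ge k$, then, with the corresponding $\Lambda$,
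\[
k\ge\frac{\Lambda-3}{\epsilon}-\frac12 .
\]
\end{theorem}

\begin{remark}
For $\delta=0$, $\epsilon\le1$ and $n\ge 4k$, the minimax expected misclassification rate at margin $k$ therefore lies between $e^{-4}e^{-\epsilon k}$ and $e^{8}e^{-\epsilon k}$. (If the upper value is at least $1/2$, random guessing suffices.) For $0<\theta<1/2$ we may take $\eta=0$. Then \Afill{} returns $\by(G)$ \emph{with probability one} as soon as
\[
\gamma_{\min}\ge\sqrt2\,C_\sigma|h_1|\Big(\frac{\ln(1/\theta)+5}{\epsilon}+3\Big).
\]
The guarantee of~\cite{zhang} is success probability $1-3\delta$, and it requires~\eqref{eq:old}. For fixed $\epsilon$ and polynomially small $\delta$, our margin is smaller by a factor $\Omega(\sqrt n)$, and it does not involve $\|\bL\|_2$.
\end{remark}

\begin{remark}
Table~\ref{tab} compares Theorem~\ref{thm:main} with the standard mechanisms. Laplace noise of scale $2\Delta/\epsilon$ flips a label of normalized margin $k$ with probability $\frac12e^{-\epsilon k/2}$. PTR, applied directly to the margin, releases $\by(G)$ when $k(G)+\mathrm{Lap}(1/\epsilon)$ exceeds about $\epsilon^{-1}\ln(1/\delta)$. In both columns, the leading term of each is at least twice ours.
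\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Mechanism & $\eta$-partial recovery & $\eta$-exact recovery, $\eta\le n^{-1/2}$\\
\midrule
\Asamp{}~\cite[Theorem~5]{zhang} & -- & $\Omega(\sqrt n\ln n)$, for $\eta=3\delta$\\[2pt]
Laplace noise on scores~\cite{dmns} & $2\ln\frac1\eta$ & $2\ln\frac n\eta$\\[2pt]
PTR on the margin~\cite{dworklei,thakurta} & $\ln\frac1{\eta\delta}$ & $\ln\frac1{\eta\delta}$\\[2pt]
\Afill{} and lower bound & $\ln\frac1{\eta+\theta}$ & $\frac12\ln\frac1{(\eta+\theta)(\eta/n+\theta)}$\\
\bottomrule
\end{tabular}
\caption{Required value of $\epsilon k(G)$, for fixed $\epsilon$ and up to additive constants.}\label{tab}
\end{table}

\begin{theorem}[Exact Recovery under Pure DP]\label{thm:pure}
For all integers $k\ge1$ and even $n\ge8k$ there is a network~\eqref{eq:gcn} for which the following holds. Suppose that an $(\epsilon,0)$-edge DP mechanism achieves $\eta$-exact recovery on every graph with $k(G)\ge k$. Then:
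\begin{enumerate}
\item[(a)] $\epsilon k\ge\ln\frac{n}{4k}$;
\item[(b)] if the output law depends on $G$ only through $\bL\bx$, then $\eta\ge\frac n8e^{-\epsilon(k+1/2)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), the term $\ln n$ in Theorem~\ref{thm:main} is necessary for $\delta=0$, up to $\ln(4k)$. Part (b) covers perturbation of the aggregated messages or of the scores, with any noise and any post-processing. For $\epsilon\le1$ and $\epsilon k\ge\ln n+8$, all such mechanisms have worst-case failure probability $\Omega(ne^{-\epsilon k})$, whereas \Afill{} attains $O(\sqrt n\,e^{-\epsilon k})$.
\end{remark}

\section{Proof of Theorem~\ref{thm:sub}}\label{sec:sub}

Write $q=1-p_s$, and let $\widehat\bL$ be the Laplacian of $\widehat G$. A label can change only if its score moves by at least $\gamma_{\min}$. Summing the squared movements gives
\begin{equation}\label{eq:flip}
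\gamma_{\min}^2\,\Ham\big(\by(G),\by(\widehat G)\big)\le\|f(G)-f(\widehat G)\|_2^2\le C_\sigma^2h_1^2\,\|(\widehat\bL-\bL)\bx\|_2^2 .
\end{equation}
Let $B_{ij}$ indicate that the edge $ij$ is kept, and let $\be_i$ be the $i$th coordinate vector. Summing over the edges of $G$,
\[
(\widehat\bL-\bL)\bx=-q\bL\bx+\sum_{ij}\mathbf X_{ij},\qquad
\mathbf X_{ij}=(B_{ij}-p_s)(x_i-x_j)(\be_i-\be_j).
\]
The vectors $\mathbf X_{ij}$ are independent and centered, with $\|\mathbf X_{ij}\|_2\le2$ and $\sum\E\|\mathbf X_{ij}\|_2^2=2p_sq\,\bx^\top\bL\bx$.

We use Bernstein's inequality in Hilbert space~\cite[Theorems~3.3--3.4]{pinelis}. It states that if independent centered vectors have norms at most $a$ and total second moment at most $V$, then their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2V+2at/3))$. Taking $t=\sqrt{2V\ln(2/\eta)}+\frac23a\ln(2/\eta)$ and applying the triangle inequality in~\eqref{eq:flip} proves the bound.

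For sharpness, fix $N\ge1$ and let $G$ consist of $N$ disjoint stars with $D$ leaves each, where $D\to\infty$. Give the centers the feature $N^{-1/2}$ and the leaves the feature $0$. Take $\sigma=\mathrm{ReLU}$, $h_0=D$, $h_1=1$ and $\tau=(D+p_sD+D^{2/3})/\sqrt N$. For large $D$,
\[
\gamma_{\min}=(qD-D^{2/3})/\sqrt N,\qquad\|\bL\bx\|_2^2=D^2+D,\qquad\bx^\top\bL\bx=D,
\]
so $nb^2\to N$. A center keeps its label only if it keeps more than $p_sD+D^{2/3}$ edges. By Hoeffding's inequality this has probability at most $e^{-2D^{1/3}}$. Hence all $N$ centers flip with probability tending to one, and $N>cnb^2$ for large $D$. \qed

\smallskip
These graphs have $k(G)=qD-D^{2/3}=\Omega(n)$. For fixed $p_s$ and $\delta$, \Asamp{} draws $O(\ln D)$ subsamples, and with probability tending to one all of them mislabel every center. This justifies the last claim of Remark~\ref{rem:window}.

\section{Proof of Theorem~\ref{thm:main}}

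Everything in Section~\ref{sec:mech} is defined for weighted graphs, and the next two lemmas hold for them too.

\begin{lemma}[Sensitivity and separation]\label{lem:score}
For all $\bv,\bv'\in\{\pm1\}^n$:
\begin{enumerate}
\item[(a)] $d_\bv$ is $\epsilon$-Lipschitz in each edge weight;
\item[(b)] $d_\bv+d_{\bv'}\ge2K\min\{\Ham(\bv,\bv'),2\}$;
\item[(c)] $d_\bv\ge(K-\epsilon)\min\{\Ham(\bv,\by),2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $T$ and a pair $ij$. Only $u_i^T$ and $u_j^T$ can depend on $A_{ij}$, and each is $\epsilon$-Lipschitz in it. If $i,j\notin T$, both have coefficient $1/2$ in~\eqref{eq:score}. If $i\in T$, then $u_j^T$ does not depend on $A_{ij}$, and $u_i^T$ has coefficient $1$. The case $j\in T$ is symmetric. So each expression in the maximum is $\epsilon$-Lipschitz.

(b) Let $T$ consist of $\min\{\Ham(\bv,\bv'),2\}$ nodes at which $\bv$ and $\bv'$ differ. Each contributes $2K$ to the sum of the two expressions.

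(c) Choose $T$ in the same way for $\bv$ and $\by$. For $i\in T$ we have $v_is_i\le0$, so $v_iu_i^T\le\epsilon$ by~\eqref{eq:freeze}.
\end{proof}

Define the set of uncertain nodes, and the set of label vectors that are correct at all other nodes:
\[
J=\{i:|s_i|<\ell+\epsilon\},\qquad
\mathcal V=\{\bv:v_i=y_i\text{ for all }i\notin J\}.
\]
Let $\mathcal U=\mathcal V$ in Cases~I and~II, and $\mathcal U=\{\pm1\}^n$ in Case~III.

\begin{lemma}[Total mass]\label{lem:mass}
We have $w=\frac25\max_{\bv\in\mathcal U}\psi_\bv Q_\bv$ and $\sum_{\bv\in\mathcal U}\psi_\bv\le5/4$. In particular, $Z\le1/2$. In Case~I, $\psi_\bv>0$ implies $d_\bv<2\ell$, and this holds for at most two $\bv$. In Case~III, $\sum_{\bv\notin\mathcal V}\psi_\bv\le0.37\eta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:freeze}, for every $T$,
\begin{equation}\label{eq:J}
|u_i^T|\le\ell+2\epsilon=K-3\quad(i\in J),\qquad y_iu_i^T\ge\ell\quad(i\notin J).
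\end{equation}
In particular, $d_\bv\ge\frac32|J|$ for all $\bv$.

\emph{Vectors in $\mathcal V$.} By Lemma~\ref{lem:score}(b), two distinct vectors with scores below $2K$ are at Hamming distance one. The hypercube has no triangle, so there are at most two such vectors. If there are two, say $\bv$ and $\bv'$, then
\[
\phi_\bv+\phi_{\bv'}\le1+\phi_\bv\phi_{\bv'}\le1+e^{2r-2K}\le1+e^{-6}.
\]
Every other vector has score at least $\max\{2K,\frac32|J|\}\ge K+\frac34|J|$. Since $|\mathcal V|=2^{|J|}$, $\ln2<3/4$ and $\psi_\bv\le\phi_\bv$,
\begin{equation}\label{eq:core}
\sum_{\bv\in\mathcal V}\psi_\bv\le1+e^{-6}+2^{|J|}e^{r-K-3|J|/4}\le1+e^{-6}+e^{-3}<1.06 .
\end{equation}

\emph{Vectors outside $\mathcal V$.} Suppose that $\bv$ differs from $\by$ at $m\ge1$ nodes outside $J$. Let $\bv^*\in\mathcal V$ be obtained by correcting these nodes. By~\eqref{eq:J}, each correction lowers every expression in~\eqref{eq:score} by at least $\ell$. Moreover, if $T$ consists of one of these nodes, then in the expression for $\bv$ that node contributes at least $2\ell$, the other $m-1$ contribute at least $\ell$ each, and $J$ contributes at least $\frac32|J|$. Hence
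\begin{equation}\label{eq:out}
d_\bv\ge d_{\bv^*}+m\ell,\qquad d_\bv\ge(m+1)\ell+\tfrac32|J| .
\end{equation}

\emph{Case I.} Here $(\nu+\theta)/2\le\theta\le1/2$. If $\psi_\bv>0$, then
\[
d_\bv<r+\ln\Big(1+\frac1\mu\Big)=\ln\frac{5(4+\theta)}{(\eta+\theta)\theta}\le2\Lambda+\ln45<2\ell .
\]
As $\ell<K$, there are at most two such $\bv$. They lie in $\mathcal V$ by~\eqref{eq:out}, and~\eqref{eq:core} applies.

\emph{Case II.} Here $\psi=\phi$. By~\eqref{eq:out} and $r\le\ell$, we have $\phi_\bv\le e^{-m\ell}\min\{1,e^{r-d_{\bv^*}}\}=e^{-m\ell}\phi_{\bv^*}$. Also $Q_\bv\le e^{m\ell}Q_{\bv^*}$. Thus $\psi_\bv Q_\bv\le\psi_{\bv^*}Q_{\bv^*}$, the maximum may be restricted to $\mathcal V$, and~\eqref{eq:core} applies.

\emph{Case III.} Here $ne^{-\ell}\le1$ and $\nu+\theta\le2\eta/n$. By~\eqref{eq:out} and the bound $e^a-1\le2a$ on $[0,1]$,
\[
\sum_{\bv\notin\mathcal V}\psi_\bv\le\sum_{m\ge1}\binom nm e^{r-(m+1)\ell}\le2ne^{r-2\ell}\le10e^{-4}n(\nu+\theta)\le0.37\eta .
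\]
Together with~\eqref{eq:core} and $\eta<1/2$, the total is below $5/4$.
\end{proof}

\subsection{Privacy}

Take two graphs that differ in one edge, and give that edge the weight $t/\epsilon$ for $t\in[0,\epsilon]$. All quantities become functions of $t$, and a dot denotes the derivative. By Lemma~\ref{lem:score}(a), each $d_\bv$ is $1$-Lipschitz, and so is $d_*:=\min_\bv d_\bv$. We will show that $P$ is Lipschitz and that, for every event $\Phi$,
\begin{equation}\label{eq:goal}
|\dot P(\Phi)|\le P(\Phi)+4\mu\quad\text{for almost every }t.
\end{equation}
Since $4\mu\le\theta$, Gr\"onwall's inequality on $[0,\epsilon]$ then gives~\eqref{eq:dp} in both directions.

\smallskip\noindent\emph{Step 1: $P$ is Lipschitz.}
Call $t$ \emph{filled} if the test in line~\ref{line:test} of Algorithm~\ref{alg} succeeds. We have $K-\epsilon>r+\epsilon$, so by Lemma~\ref{lem:score}(c) only the current label vector $\by$ can have score at most $r+\epsilon$. This has two consequences. First, $d_\by$ may be replaced by $d_*$ in the algorithm, so the filled set is relatively open. Second, all filled $t$ have the same label vector. Write $Q$ for the corresponding distribution $Q_\by$. Then $P_t=\max\{w_t,\lambda_tQ\}$ on label vectors for all $t$, with $\lambda_t=0$ if $t$ is not filled.

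The mass $M_t=\sum_\bz P_t(\bz)$ equals $\max\{Z,1-F(d_*)\}$ when $d_*<r$, and $Z$ when $d_*\ge r$. The two formulas agree when $d_*=r$, because then $\psi_\by=1$ and $Z\ge\frac25=1-F(r)$. So $M_t$ is Lipschitz. If $\lambda_t\le\lambda_{t'}$, then $(P_t(\bz)-P_{t'}(\bz))_+\le|w_t(\bz)-w_{t'}(\bz)|$ for each $\bz$. Using $|a|=2a_+-a$, we obtain
\[
\sum_\bz|P_t(\bz)-P_{t'}(\bz)|\le2\sum_\bz|w_t(\bz)-w_{t'}(\bz)|+|M_t-M_{t'}| .
\]
Hence $P$ is Lipschitz.

Two Lipschitz functions have the same derivative almost everywhere on the set where they coincide. After discarding a null set, we may therefore assume that $t$ is interior, that all of the finitely many functions involved are differentiable at $t$, and that $\dot P(\bz)=\dot w(\bz)$ whenever $P(\bz)=w(\bz)$.

\smallskip\noindent\emph{Step 2: derivatives of $w$ and $F$.}
For a nonnegative function $g$, let $\exc(g)=(|\dot g|-g)_+$ be its \emph{excess}. To prove~\eqref{eq:goal}, it suffices to show that the excesses of $P(\perp)$ and of all $P(\bz)$ sum to at most $4\mu$.

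If $\mu=0$, each $\ln w(\bz)$ is $1$-Lipschitz, so $w(\bz)$ has no excess. In Case~I we have $w(\bz)=\frac25\psi_\bz$. At most two $\psi_\bz$ are positive, and they satisfy $|\dot\psi_\bz|\le\psi_\bz+\mu$. The others are at a minimum and have derivative zero. In all cases,
\begin{equation}\label{eq:wexc}
\sum_\bz\exc(w(\bz))\le\tfrac45\mu .
\end{equation}
On the first interval in~\eqref{eq:F} we have $F\le\frac25$ and $0\le F'\le F+\frac45\mu$. On the second we have $F\ge\frac25$ and $F'=\frac45-F$. So both one-sided derivatives of $F$ satisfy
\begin{equation}\label{eq:Fder}
0\le F'\le\min\{F,\tfrac45-F\}+\mu .
\end{equation}

\smallskip\noindent\emph{Step 3: $t$ is not filled.}
The label vectors have total excess at most $\frac45\mu$ by~\eqref{eq:wexc}. Also $|\dot P(\perp)|\le Z+\frac45\mu$, and $Z\le\frac12\le P(\perp)$. The total excess is at most $\frac85\mu$.

\smallskip\noindent\emph{Step 4: $t$ is filled.}
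Write $F=F(d_*)=P(\perp)$. By~\eqref{eq:Fder}, $P(\perp)$ has excess at most $\mu$. Fix the nonempty set $Y=\{\bz:P_t(\bz)>w_t(\bz)\}$, and let $B=\sum_{\bz\notin Y}w_t(\bz)$. By~\eqref{eq:wexc}, the label vectors outside $Y$ have total excess at most $\frac45\mu$.

We claim that $B\le1/10$. Since $\psi_\by=1$, we have $w\ge\frac25Q$. Since $Y$ is nonempty, it follows that $\lambda>\frac25$. If $\bz\notin Y$ and $w(\bz)>0$, then $w(\bz)\ge\lambda Q(\bz)$ implies $w(\bz)>\frac25Q(\bz)$. The maximum defining $w(\bz)$ is then attained in $\mathcal U\setminus\{\by\}$. By Lemma~\ref{lem:mass},
\[
B\le\frac25\sum_{\bv\in\mathcal U\setminus\{\by\}}\psi_\bv\le\frac25\cdot\frac14=\frac1{10}.
\]

The probabilities sum to one, so~\eqref{eq:wexc} and~\eqref{eq:Fder} give
\[
|\dot P(Y)|\le\big(\tfrac45-F+\mu\big)+\big(B+\tfrac45\mu\big)\le1-F-B+\tfrac95\mu=P(Y)+\tfrac95\mu .
\]
In a neighborhood of $t$, we have $P(\bz)=\lambda Q(\bz)$ for all $\bz\in Y$. These functions are fixed positive multiples of one another, so their excesses sum to $\exc(P(Y))\le\frac95\mu$. The total excess is at most $\mu+\frac45\mu+\frac95\mu\le4\mu$. This proves~\eqref{eq:goal}.

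\subsection{Utility}

In Case~III with $\eta\le n^{-1/2}$, we have $(\eta+\theta)(\nu+\theta)\le4\eta^2/n\le4/n^2$, so $\ell=\Lambda+2$. Exact recovery with $\eta\le n\theta$ falls under Case~I. Thus, in every case, the margin hypothesis of the theorem gives
\[
|s_i|\ge\ell+3+3\epsilon=K+\epsilon\quad\text{for all }i.
\]
By~\eqref{eq:freeze}, $u_i^T=Ky_i$ for all $i$ and $T$. Hence $d_\by=0$, $J=\emptyset$ and $\mathcal V=\{\by\}$. Since $r>\ln2$, we have $Z\le\frac12<1-F(0)$, so the test in line~\ref{line:test} succeeds and
\[
P(\perp)=F(0)=\frac45\Big((1+2\mu)\frac{\eta+\theta}5-\mu\Big)_+ .
\]

In Case~I, $1+2\mu\le5/4$ gives $F(0)\le\eta/5$. By Lemma~\ref{lem:mass}, the only other possible output is $\by$.

In Case~II, $F(0)\le0.32\eta$. By Lemma~\ref{lem:mass}, $w=\frac25Q_\by$, so $P=(1-F(0))Q_\by$ on label vectors. Unless the output is $\perp$, the labels are flipped independently, each with probability at most $\beta=e^{-2}(\eta+\theta)\le0.28\eta$.

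In Case~III, $F(0)\le0.32\eta$. Each $\bz\ne\by$ has $P(\bz)=\frac25\psi_\bz$, and by Lemma~\ref{lem:mass} these probabilities sum to at most $0.15\eta$.

In each case the relevant error probability is at most $\eta$.

\subsection{Running time}

Each $d_\bv$ can be computed in time $O(n^3)$. In Case~I, Lemmas~\ref{lem:mass} and~\ref{lem:score}(c) show that $\psi_\bv=0$ unless $\Ham(\bv,\by)\le1$. Only $n+1$ scores are needed.

In Case~II, the maximum in~\eqref{eq:weights} runs over $\mathcal V$. So $w(\bz)$ and $P(\bz)$ each factor into randomized response outside $J$ and a function of the coordinates in $J$. If $|J|\le2r$, we tabulate this function and find $\lambda$ by sorting. The time is $4^{|J|}\mathrm{poly}(n)\le e^{3r}\mathrm{poly}(n)$.

If $|J|>2r$, then $d_\by\ge\frac32|J|>r$, so $P=w$ on label vectors. Let $\bar Q$ be the average of $Q_\bv$ over $\mathcal V$, and let $\kappa=2^{|J|}e^{r-3|J|/2}\le1$. Then $w\le\kappa\bar Q$. With probability $\kappa$, draw $\bz\sim\bar Q$ and return it with probability $w(\bz)/(\kappa\bar Q(\bz))$. In all other events return $\perp$. Evaluating $w(\bz)$ takes $2^{|J|}$ scores, and $\kappa2^{|J|}\le e^r$ because $4<e^{3/2}$. Since $e^r\le5/\eta$, the expected time is polynomial in both ranges of $|J|$. \qed

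\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:pure}}

We use a standard group privacy argument. The sharp single-bit version of it is in~\cite{doliveira}.

\begin{lemma}[Crossing a decision boundary]\label{lem:cross}
Let $P_0,\dots,P_{2k}$ be distributions such that consecutive ones satisfy~\eqref{eq:dp} in both directions. If $a=P_0(\Phi)$ and $a'=1-P_{2k}(\Phi)$ are both less than $1/2$, then $(a+\theta)(a'+\theta)\ge\frac14e^{-\epsilon(2k+1)}$.
\end{lemma}

\begin{proof}
Let $j\ge1$ be the first index with $P_j(\Phi)\ge1/2$. Iterating~\eqref{eq:dp} gives $a+\theta\ge\frac12e^{-\epsilon j}$. Iterating it for the complement of $\Phi$, starting from index $j-1$, gives $a'+\theta\ge\frac12e^{-\epsilon(2k-j+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $2k$ anchor nodes with feature $0$, and $N=n-2k\ge n/2$ test nodes with feature $\xi=N^{-1/2}$. Let $h_0=0$, $h_1=1$ and $\tau=k\xi$, so that $\Delta=\xi$. For a set $S$ of test nodes, let $G_S$ join every node of $S$ to every anchor. Nodes of $S$ have score $2k\xi$, and all other nodes have score $0$. So $k(G_S)=k$, and the label $+1$ appears exactly on $S$. For $i\notin S$, the graphs $G_S$ and $G_{S\cup\{i\}}$ differ in $2k$ edges.

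\emph{Partial recovery.} If $\eta\ge1/8$, then $\Lambda<3$ and there is nothing to prove. Otherwise, we average as in Assouad's method. The error probability at a uniformly random test node of a uniformly random $G_S$ is at most $\eta n/N\le2\eta$. So for some $S$ and $i\notin S$, the error probabilities at $i$ on $G_S$ and on $G_{S\cup\{i\}}$ sum to at most $4\eta<1/2$. Lemma~\ref{lem:cross} with $\Phi=\{\hat y_i=+1\}$ gives
\[
\tfrac14e^{-\epsilon(2k+1)}\le(2\eta+\theta)^2\le4e^{-2\Lambda}.
\]

\emph{Exact recovery.} On $G_\emptyset$, the $N$ vectors $\by(G_{\{i\}})$ are distinct wrong outputs. One of them has probability at most $2\eta/n$. Lemma~\ref{lem:cross}, applied to this output, gives
\[
\tfrac14e^{-\epsilon(2k+1)}\le(2\eta/n+\theta)(\eta+\theta)\le2e^{-2\Lambda}.
\]
Either inequality implies $\epsilon(k+\frac12)\ge\Lambda-\ln4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
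Split the nodes into halves $V_1$ and $V_0$, with features $\xi=\sqrt{2/n}$ and $0$ respectively. Let $\sigma$ be the identity, $h_0=-2k$, $h_1=1$ and $\tau=-k\xi$, so that $\Delta=\xi$. We use only bipartite graphs between the two halves. For these, $\bL\bx$ is determined by the degrees, and
\[
f_i-\tau=(\deg i-k)\xi\quad(i\in V_1),\qquad f_j-\tau=(k-\deg j)\xi\quad(j\in V_0).
\]
If all degrees are $0$ or $2k$, then $k(G)=k$ and the labels identify the isolated nodes.

(a) This is a packing argument~\cite{hardt}. There are $\binom{n/2}{2k}^2\ge(n/4k)^{4k}$ placements of a complete bipartite graph $K_{2k,2k}$. Each has $4k^2$ edges, and their label vectors differ from one another and from that of the edgeless graph. By group privacy, the failure probability on the edgeless graph satisfies
\[
\eta\ge(n/4k)^{4k}e^{-4\epsilon k^2}(1-\eta).
\]
Since $\eta<1/2$, part (a) follows.

(b) Let $H_0$ be one such placement, and let $i_1j_1,\dots,i_{2k}j_{2k}$ be a perfect matching of its $K_{2k,2k}$, with $i_m\in V_1$. There are at least $n^2/16$ pairs $(i,j)\in V_1\times V_0$ of isolated nodes. For such a pair, form $H_t$ by replacing $i_mj_m$ with the two edges $ij_m$ and $i_mj$, for each $m\le t$. Then $k(H_{2k})=k$, and $\by(H_{2k})$ differs from $\by(H_0)$ exactly at $i$ and $j$. Choose the pair so that $\by(H_{2k})$ has probability at most $16\eta/n^2$ on input $H_0$.

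The graph $H_{t+1}$ has the same degrees as $H_t$ with the edge $ij$ added, and hence the same output law. So the laws on $H_0,\dots,H_{2k}$ satisfy the hypothesis of Lemma~\ref{lem:cross}. The lemma gives $16\eta^2/n^2\ge\frac14e^{-\epsilon(2k+1)}$, which is (b).
\end{proof}

\section{Conclusion}

We have determined, up to an additive $O(1+1/\epsilon)$, the worst-case margin that edge-private labeling with a one-layer GCN requires. The result covers misclassification rates under both pure and approximate DP, and exact recovery with failure probability $\eta\le\max\{n^{-1/2},n\theta\}$. We have also sharpened the misclassification bound for edge subsampling. Three questions remain open. For exact recovery with larger $\eta$ and $\delta>0$, the leading terms of our bounds can differ by a factor of up to two. We have no polynomial-time sampler for Case~III. Finally, our scores rely on each edge affecting only two outputs, so deeper networks will need a further idea.

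\end{document}
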